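\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Bsf}{\mathsf B}
\newcommand{\Ksf}{\mathsf K}
\newcommand{\Lsf}{\mathsf L}
\newcommand{\Msf}{\mathsf M}
\newcommand{\Nsf}{\mathsf N}
\newcommand{\Tsf}{\mathsf T}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tlin}{\Tsf_{\mathrm{lin}}}
\newcommand{\Tdec}{\Tsf_{\mathrm{dec}}}

\begin{document}

\title{Caching in Networks with Unequal End-User Caches: Topology-Oblivious Placement Is Order Optimal among Linear Schemes, Separation Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
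\maketitle

\begin{abstract}
In the separation approach to coded caching, the cache contents and the multicast messages are chosen without regard to the network. This paper asks how much of that approach survives when the cache sizes differ. There is one server with at least four long files, only the users have caches, and the download time is taken for the worst demands.
The main result is that, among linear schemes, the placement can ignore the network. On any network, a scheme whose cached and received signals are fixed linear functions of the files can be converted into one that uses the decentralized placement of Maddah-Ali and Niesen (MAN) and is at most $115$ times slower, whatever the cache sizes. The key is a two-phase delivery that lets the server precancel, within one multicast message, a different interference at each recipient.
The messages cannot ignore the network. For cache sizes on $\Lsf$ scales, separation loses at most a factor $12\Lsf$ against all schemes on every memoryless network, and for suitable cache sizes it loses at least $\Lsf/8$ on some two-hop relay network. When the channel coefficients are unknown to the server, there are cache sizes for which every fixed uncoded placement loses a factor close to $\Lsf$ on some channel.
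\end{abstract}

\section{Introduction}

A caching system fills the users' memories before the demands are known ({\it placement phase}) and uses them later to shorten the download ({\it delivery phase}). For a server with $\Nsf$ files that reaches $\Ksf$ users over a shared link, Maddah-Ali and Niesen (MAN) showed that coded multicast messages make the gain grow with the total memory~\cite{man}. Up to a constant factor, it is enough for each user to store a random part of each file~\cite{mandec}.

When the server reaches the users through relays, as in combination networks~\cite{ji}, three things can be adapted to the topology: the placement, the generation of the multicast messages, and their transport. The {\it separation approach} adapts only the transport. Keeping the placement oblivious matters most, since a user may not know through which relays it will be served when it fills its cache. This paper studies what these restrictions cost when the users have arbitrary cache sizes.

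\paragraph*{\textbf{Related Work}}
For equal cache sizes, Naderializadeh {\it et al.}~\cite{nma} gave a factor of $24$ for separation on memoryless networks. Their comparison is with schemes that use uncoded placement and transport their multicast messages as independent messages. Motivated by that work, Wan {\it et al.}~\cite{wan} designed a two-phase transport of the MAN messages for combination networks, in which the first phase creates side information for the second. Schemes that also adapt the messages, or the placement, appear in~\cite{wangen,zy}. For equal cache sizes, separation is order optimal against all schemes in some wireless models~\cite{hnd,joudeh}.

For unequal cache sizes, decentralized placement on the shared link was studied in~\cite{wang}. On noisy broadcast channels, {\it piggyback coding} beats separation by adding, to the signal of a user with a large cache, traffic that this user has already stored~\cite{bwt,bwy}. We are not aware of an earlier guarantee that covers both arbitrary cache sizes and arbitrary topologies.

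\paragraph*{\textbf{Contributions and Paper Organization}}
Section~\ref{sec:model} gives the model (one server, $\Nsf\ge4$ long files, caches only at the users, worst-case demands). It also defines the number $\Lsf$ of scales of the cache sizes.
\\
{\it Oblivious placement:} Section~\ref{sec:scheme} converts any linear scheme, whose placement may be coded and tailored to the network, into a linear scheme with decentralized MAN placement. The loss is at most $115$ for all cache sizes (Theorem~\ref{thm:main}). This covers linear network codes on every wired network.
\\
{\it Two-phase delivery:} Traffic for different scales is superimposed, so users suffer interference that they have {\it not} stored. Two phases, arranged in the spirit of~\cite{wan}, ensure that the interference at one recipient of a message is stored by all its other recipients. It can then be precanceled at no cost.
\\
{\it Separation:} Section~\ref{sec:opt} shows that the worst-case price of separation is $\Theta(\Lsf)$. The upper bound $12\Lsf$ holds against all schemes on every memoryless network (Theorem~\ref{thm:up}). The lower bound $\Lsf/8$ holds, for suitable cache sizes, already on two-hop relay networks (Theorem~\ref{thm:relay}).
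\\
{\it Unknown coefficients:} Theorem~\ref{thm:main} does not extend to all memoryless networks. For suitable cache sizes, every fixed uncoded placement loses almost $\Lsf$ on some channel whose coefficients the server does not know (Theorem~\ref{thm:noisy}).

\section{System Model}
\label{sec:model}

\paragraph*{\textbf{Notation Convention}}
System parameters are in sans-serif, $[a:b]:=\{a,\ldots,b\}$ and $[n]:=[1:n]$. The {\it size} of a message is its length divided by the file length. Files are long enough for all the splittings below to be exact.

\paragraph*{\textbf{System Model}}
A server holds $\Nsf\ge4$ files $F_1,\ldots,F_\Nsf$, each of $\Bsf$ independent uniform symbols of a finite field $\FF$. It reaches $\Ksf$ users through a discrete memoryless network, which may contain relays. The relays have no caches and the users do not transmit.

User $k$ stores a function $Z_k$ of the files of $\Msf_k\Bsf$ symbols, where $\Msf_k\in[0,\Nsf)$ is rational. Let $\mu_k:=\Msf_k/\Nsf$. The demands $\mathbf d\in[\Nsf]^\Ksf$ are then announced to all nodes, the network is used $\Tsf\Bsf$ times, and user $k$ decodes $F_{d_k}$ from $Z_k$ and its received signal $Y_k$. The optimal download time $\Tsf^\star$ is the infimum of the $\Tsf$ for which the error probability vanishes for every $\mathbf d$ as $\Bsf\to\infty$.

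In a {\it two-hop relay network}, the server is linked to each relay, each user is linked to some relays, and each link carries one symbol per use. There $\Tsf$ is the max link-load of~\cite{wan}.

\paragraph*{\textbf{Linear Schemes}}
A scheme is {\it linear} if, for each $\mathbf d$ and $k$, both $Z_k$ and $Y_k$ are fixed linear functions of the files and together determine $F_{d_k}$. Linear network codes on wired networks and on linear deterministic networks are examples. Let $\Tlin$ be the infimum of $\Tsf$ over linear schemes.

An {\it uncoded} placement is specified by the sizes of the subfiles $F_{i,\Wc}$, where $F_{i,\Wc}$ is stored exactly by the users in $\Wc$. In the {\it decentralized placement}~\cite{mandec,wang}, $F_{i,\Wc}$ has size
\begin{equation}
P(\Wc)=\prod_{k\in\Wc}\mu_k\prod_{k\notin\Wc}(1-\mu_k).
\label{eq:dec}
\end{equation}
Note that, for $k\in\Jc$ and $\mu_k>0$,
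\begin{equation}
P(\Jc\setminus\{k\})=\frac{1-\mu_k}{\mu_k}\,P(\Jc).
\label{eq:ratio}
\end{equation}
If users disregard parts of their caches, we obtain~\eqref{eq:dec} with any smaller values of the $\mu_k$. Let $\Tdec$ be the infimum of $\Tsf$ over linear schemes with the decentralized placement.

\paragraph*{\textbf{Separation Schemes}}
A {\it separation scheme} consists of an arbitrary placement and, for each $\mathbf d$, arbitrary messages $(W_\Jc:\Jc\subseteq[\Ksf])$, all chosen independently of the network. User $k$ decodes from $Z_k$ and $(W_\Jc:k\in\Jc)$. The time of the scheme on a network is the least time in which any code can multicast independent messages of these sizes to the sets $\Jc$, maximized over $\mathbf d$. (After suitable fixed offsets are added, such a code also carries dependent messages.)

Finally, let
\[
\lambda(\Msf):=\min\{\Nsf,(\Nsf-\Msf)/\Msf\},\qquad\lambda(0):=\Nsf .
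\]
This load suffices on a shared link for any number of users with cache size $\Msf$. The {\it scale} of user $k$ is $\lfloor\log_2\lambda(\Msf_k)\rfloor$, and $\Lsf$ is the number of distinct scales.

\section{Delivery with an Oblivious Placement}
\label{sec:scheme}

\subsection{High Level Description of the Scheme}

We are given a linear {\it reference scheme} for the network. The users do not hold its cache contents, so we use its delivery only as a channel, fed with virtual files. The construction has three steps.

\paragraph{Superposition}
Users are divided into classes by cache size. By adding up virtual libraries that change at different speeds, we multicast to the classes simultaneously. A class suffers interference only from the classes with smaller caches.

\paragraph{Two-phase delivery}
Within a class, we transport each message $W_\Jc$ so that the interference at user $k\in\Jc$ depends only on data stored by all the users in $\Jc\setminus\{k\}$.

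\paragraph{Message generation}
We subtract that interference from the subfile wanted by user $k$ before forming the MAN sum.

The last step is a form of dirty-paper coding~\cite{costa}. For a common message and different interferences, dirty-paper coding is in general lossy~\cite{khisti}. The next example shows how the caches remove the loss.

\subsection{Example 1}

Users $1$ and $2$ want $F_{1,\{2\}}$ and $F_{2,\{1\}}$, respectively. When the server multicasts $W$, user $1$ receives $W+e_1$ and user $2$ receives $W+e_2$. The server knows both interferences, and neither user knows its own. Suppose, however, that user $1$ can compute $e_2$ from its cache and user $2$ can compute $e_1$. The server sends
\[
W=(F_{1,\{2\}}-e_1)+(F_{2,\{1\}}-e_2).
\]
User $1$ receives $F_{1,\{2\}}+(F_{2,\{1\}}-e_2)$ and removes the bracket. User $2$ does likewise. The message is no longer than it would be without interference.

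\subsection{Detailed Description of the Scheme}

\paragraph*{Runs}
Let the reference scheme have file length $\Bsf$ and time $\Tsf$. Note that $s$ parallel copies of it form a scheme that is linear over the extension of $\FF$ of degree $s$. We may therefore assume that $|\FF|>\Ksf$, and also that $3$ divides $\Bsf$.

A {\it run} is one execution of the reference delivery on a virtual library $S=(S_1,\ldots,S_\Nsf)$ with virtual demands $\mathbf v$. Let $\Phi_k$ be the matrix that defines the reference cache of user $k$. The file $S_{v_k}$ is a linear function of $Y_k$ and $\Phi_kS$. So, from $Y_k$ alone, user $k$ can compute
\begin{equation}
S_{v_k}+C_{k,\mathbf v}\Phi_kS,\qquad \operatorname{rank}\Phi_k\le\Msf_k\Bsf,
\label{eq:run}
\end{equation}
for some fixed matrix $C_{k,\mathbf v}$. We use the network only through~\eqref{eq:run}.

\paragraph*{Classes}
Let $n_j:=4^{j+1}$, and let $J\ge0$ be the largest integer with $n_J\le\Nsf$. For $j\in[0:J]$ let
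\[
m_j:=\lfloor\Nsf/n_j\rfloor\ge\Nsf/(2n_j).
\]
The classes are $\Kc_0:=\{k:\Msf_k\le1\}$ and
\[
\Kc_j:=\{k:4^{j-1}<\Msf_k\le4^j\},\quad j\in[J].
\]
The remaining users have $\Msf_k>4^J>\Nsf/16$ and are served separately at the end. A {\it frame} consists of $n_J$ runs, and a {\it packet} of $n_J\Bsf/3$ symbols.

\begin{lem}
\label{lem:frame}
For each $j\in[0:J]$, let $\Gc_{j,1},\ldots,\Gc_{j,m_j}\subseteq\Kc_j$ be disjoint, possibly empty, groups. In one frame the server can send arbitrary packets $x_{j,i}$ so that each user $k\in\Gc_{j,i}$ obtains $x_{j,i}+c_k$ without using its cache. Here $c_k$ is a linear function, determined by the groups, of the packets $x_{j',i'}$ with $j'<j$.
\end{lem}

\begin{IEEEproof}
For class $j$, cut the frame into periods of $n_j$ runs, and give the $m_j$ groups disjoint blocks of $n_j$ file indices. In every period, the users of a group request the indices of their block in order. Users in no group request index $1$.

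Group $\Gc_{j,i}$ is assigned a vector $u_{j,i}\in\FF^{n_J\Bsf}$, viewed as one virtual file per run. During a period, class $j$ keeps a fixed library $S^{(j)}$. Its $i$-th block holds the virtual files of $u_{j,i}$ for that period, and it is zero outside the blocks. Each run is executed on the sum $\sum_jS^{(j)}$ of the current libraries.

By~\eqref{eq:run}, over the frame a user $k\in\Gc_{j,i}$ obtains $u_{j,i}+z+c$, where $c$ is the whole contribution of the classes $j'<j$. The term $z$ has two sources.
\begin{itemize}
\item Each of the $n_J/n_j$ libraries of class $j$ enters $z$ through $\Phi_kS^{(j)}$, which has at most $\Msf_k\Bsf\le n_j\Bsf/4$ dimensions.
\item For $j'>j$, each of the $n_J/n_{j'}$ libraries of class $j'$ enters through $\Phi_kS^{(j')}$ and through its $n_j$ files in the block of user $k$. This gives at most $5n_j\Bsf/4$ dimensions.
\end{itemize}
Hence $z$ lies in a subspace $\Zc_k$, determined by the groups, with
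\[
\dim\Zc_k\le n_J\Bsf\Big(\frac14+\frac54\sum_{a\ge1}4^{-a}\Big)=\frac23\,n_J\Bsf .
\]
Since $|\FF|>\Ksf$, no vector space over $\FF$ is a union of $\Ksf$ proper subspaces. We can thus build, one vector at a time, a subspace $\mathcal E$ of dimension $n_J\Bsf/3$ that meets every $\Zc_k$ only in $0$. Identify packets with vectors of $\mathcal E$ and set $u_{j,i}=x_{j,i}$. User $k$ applies a projection onto $\mathcal E$ that vanishes on $\Zc_k$.
\end{IEEEproof}

\paragraph*{Labels}
For $j\in[J]$, the users of $\Kc_j$ use only a fraction $p_j:=4^{j-1}/\Nsf<\mu_k$ of each file from their caches. Let $P_j$ be the law of the random subset of $\Kc_j$ that contains each user independently with probability $p_j$. Each actual file consists of $\nu$ packets. A packet has a {\it label} $(\Wc_1,\ldots,\Wc_J)$, meaning that it is stored by the users in $\Wc_j\subseteq\Kc_j$ for each $j$. This label is carried by a fraction $\prod_jP_j(\Wc_j)$ of each file.

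We use $33\nu$ frames. Each frame is given a label and maps $g_j:\Kc_j\to[m_j]$, $j\in[J]$, which define its groups $\Gc_{j,i}=g_j^{-1}(i)$. The assignment is such that, for a frame picked at random, $\Wc_j$ has law $P_j$, $g_j$ is uniform, and all of these are independent.

We fill in the packets of classes $0,1,\ldots,J$ in this order, maintaining the following property.
\begin{quote}
($\star$) A class-$j$ packet sent in a frame with label $(\Wc_1,\ldots,\Wc_J)$ is a linear function of file packets whose labels have the same $(\Wc_{j+1},\ldots,\Wc_J)$.
\end{quote}

For class $0$, the groups are sets of users with the same demand. The frames of each label rotate through the $\Nsf$ files, $m_0$ at a time, and carry the file packets of that label uncoded. There is room since $33m_0\ge\Nsf$. Class $0$ sees no interference, so its users decode, and ($\star$) holds.

Now let $j\ge1$. Fix $(\Wc_{j+1},\ldots,\Wc_J)$ and consider only the frames and file packets whose labels end in this way. Sizes are normalized so that this part of a file has size $1$. For $\Wc\subseteq\Kc_j$, let $F_{i,\Wc}$ now denote its portion with $\Wc_j=\Wc$, which has size $P_j(\Wc)$. Write $m:=m_j$ and
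\[
\rho:=(1-p_j)/p_j\le16\Nsf/n_j\le32m .
\]
Let $Q$ be the law of the random subset of $\Kc_j$ that contains each user independently with probability $1/m$. It is the law of every group $\Gc_{j,i}$.

The class-$j$ packet positions whose frame has $\Wc_j=\Wc$ and whose group equals $\Vc$ form the {\it pipe} $(\Wc,\Vc)$. Its size is
\begin{equation}
33\,m\,P_j(\Wc)\,Q(\Vc).
\label{eq:pipe}
\end{equation}
By Lemma~\ref{lem:frame}, each user in $\Vc$ obtains the content of this pipe plus an interference. By ($\star$) for the earlier classes, the interference is a linear function of $F_{1,\Wc},\ldots,F_{\Nsf,\Wc}$. It does not depend on what we send for class $j$ or for later classes.

We now transport messages $W_\Jc$ of size $\rho P_j(\Jc)$, for nonempty $\Jc\subseteq\Kc_j$. Their contents are chosen afterwards.

\paragraph*{First phase}
Split $W_\Jc$ into pieces $W_{\Jc,\Vc}$, $\Vc\subseteq\Kc_j$, in the proportions $Q(\Vc)$. Send $W_{\Jc,\Vc}$ through the pipe $(\Jc,\Vc)$. For the users in $\Vc\setminus\Jc$ it serves as side information.

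\paragraph*{Second phase}
Through each pipe $(\Wc,\Vc)$ also send
\[
\sum_{k\in\Vc\setminus\Wc}W_{\Wc\cup\{k\},\,\Vc\setminus\{k\}} .
\]
By~\eqref{eq:ratio}, each summand has size $(m-1)P_j(\Wc)Q(\Vc)$. The two phases together put at most $(\rho+m-1)P_j(\Wc)Q(\Vc)$ into the pipe, which fits in~\eqref{eq:pipe}.

Suppose for a moment that there is no interference. A user $k\notin\Wc$ then recovers every piece of $W_{\Wc\cup\{k\}}$ as follows. If $k\in\Vc$, it reads $W_{\Wc\cup\{k\},\Vc}$ from the first phase. If $k\notin\Vc$, it reads the second-phase sum in the pipe $(\Wc,\Vc\cup\{k\})$. The other terms of that sum are
\[
W_{\Wc\cup\{k'\},\,(\Vc\cup\{k\})\setminus\{k'\}},\qquad k'\in\Vc\setminus\Wc .
\]
User $k$ received each of them in the first phase, and subtracts them.

This procedure is linear, and every pipe it reads has a first index that contains $\Wc$. In the presence of interference it therefore returns
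\begin{equation}
W_{\Wc\cup\{k\}}+e_{k,\Wc},
\label{eq:err}
\end{equation}
where $e_{k,\Wc}$ is a linear function of the subfiles $F_{i,\Wc'}$ with $\Wc'\supseteq\Wc$. Thus {\it every user in $\Wc$ can compute $e_{k,\Wc}$ from its cache}. Moreover, $e_{k,\Wc}$ does not depend on the messages.

\paragraph*{Message generation}
Set
\begin{equation}
W_\Jc:=\sum_{k\in\Jc}\big(F_{d_k,\Jc\setminus\{k\}}-e_{k,\Jc\setminus\{k\}}\big).
\label{eq:msg}
\end{equation}
By~\eqref{eq:ratio}, each term has the required size $\rho P_j(\Jc)$. By~\eqref{eq:err}, user $k\in\Jc$ obtains
\[
F_{d_k,\Jc\setminus\{k\}}+\sum_{k'\in\Jc\setminus\{k\}}\big(F_{d_{k'},\Jc\setminus\{k'\}}-e_{k',\Jc\setminus\{k'\}}\big).
\]
It can compute the sum, since $k\in\Jc\setminus\{k'\}$ in every term. So it recovers all its missing subfiles. Only file packets with the fixed $(\Wc_{j+1},\ldots,\Wc_J)$ were used, so ($\star$) holds for class $j$.

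\paragraph*{Users with large caches}
Let $P$ and $F_{i,\Wc}$ now refer to~\eqref{eq:dec} for the remaining users alone, all of which have $\mu_k>1/16$. Execute $\Nsf$ runs on one virtual library $S$, with all users requesting $1,\ldots,\Nsf$ in turn. This costs $\Tsf$ network uses per symbol of $S$. By~\eqref{eq:run}, user $k$ obtains $S$ plus a vector from a fixed subspace $\Zc'_k$ of relative dimension at most $\mu_k$.

To each set $\Jc$ of these users allot virtual libraries of total size $16P(\Jc)$. For $k\in\Jc$, complements of $\Zc'_k$ in these libraries have total size at least $16(1-\mu_k)P(\Jc)\ge P(\Jc\setminus\{k\})$. Embed $F_{d_k,\Jc\setminus\{k\}}$ linearly in them, and send the sum of the embedded subfiles over $k\in\Jc$. User $k$ subtracts the other summands, which it stores, and projects along $\Zc'_k$.

\paragraph*{Performance}
An actual file has $\nu n_J\Bsf/3$ symbols, and the frames take $33\nu n_J\Tsf\Bsf$ network uses. Their time is thus $99\Tsf$. The users with large caches add at most $16\Tsf$. All operations are linear, and we have proved the following.

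\begin{thm}
\label{thm:main}
For every network of Section~\ref{sec:model} that admits a linear scheme, every $\Nsf\ge4$, and all cache sizes $\Msf_1,\ldots,\Msf_\Ksf$,
\[
\Tlin\le\Tdec\le115\,\Tlin .
\]
\end{thm}

\begin{rem}
One set of uncoded caches is therefore order optimal among linear schemes on all these networks at once, including every combination network. Coding across files and knowing the topology during the placement are together worth at most a constant factor. The proof is a conversion: it does not evaluate $\Tlin$, and it needs very long files.
\end{rem}

\section{Optimality Results for Separation}
\label{sec:opt}

The messages~\eqref{eq:msg} depend on the network. We now determine the cost of forbidding this.

\subsection{An Upper Bound for Every Network}

\begin{thm}
\label{thm:up}
For $\Nsf\ge4$ and cache sizes on $\Lsf$ scales, there is a separation scheme with the decentralized placement whose time is at most $12\Lsf\,\Tsf^\star$ on every discrete memoryless network.
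\end{thm}

\begin{IEEEproof}
We serve the scales one after another. Fix one, and let $\Msf^-$ and $\Msf^+$ be its smallest and largest cache sizes, so that $\lambda(\Msf^-)\le2\lambda(\Msf^+)$.

{\it Removing the caches.} Take integers $m\ge1$ and $n>\Msf^+$ with $mn\le\Nsf$, and $m$ disjoint groups of users of this scale. Take any scheme with time $\Tsf$ and error probability $\epsilon$. As in the cut-set argument of~\cite{man}, run its delivery $n$ times on the same uniformly random library. Group $i$ requests in turn the files of the $i$-th of $m$ disjoint blocks $U_1,\ldots,U_m$ of $n$ files. For a user $k$ in group $i$, Fano's inequality gives, in symbols,
\begin{align*}
H(U_i|Y_k^n)&\le H(Z_k)+H(U_i|Y_k^n,Z_k)\\
&\le\Msf^+\Bsf+n(1+\epsilon\Bsf).
\end{align*}
Hence $I(U_i;Y_k^n)\ge(n-\Msf^+)\Bsf-o(\Bsf)$ as $\Bsf\to\infty$ and $\epsilon\to0$.

Regard the $n$ runs as one use of a memoryless channel with independent inputs $U_1,\ldots,U_m$. Independent random codebooks achieve these mutual informations, with each user treating the rest of the library as noise. So, without caches, equal messages of total size
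\[
c:=m(1-\Msf^+/n)
\]
can be multicast to any $m$ disjoint groups in time $\Tsf^\star$.

{\it Choice of $m$ and $n$.} We can ensure $c\ge\lambda(\Msf^+)/6$.
\begin{itemize}
\item If $\Msf^+\le1$, take $n=2$ and $m=\lfloor\Nsf/2\rfloor$. Then $c\ge(\Nsf-1)/4\ge\Nsf/6$.
\item If $\Msf^+>1$ and $y:=\Nsf/\Msf^+\le6$, take $m=1$ and $n=\Nsf$. Then $c=(y-1)/y\ge(y-1)/6$.
\item Otherwise take $n=\lceil2\Msf^+\rceil$ and $m=\lfloor\Nsf/n\rfloor\ge(\Nsf-2\Msf^+)/n$. Since $\Msf^+/n\in[\frac13,\frac12]$, we get $c\ge\frac29(y-2)\ge(y-1)/6$.
\end{itemize}

{\it The messages.} If $\lambda(\Msf^-)=\Nsf$, the messages are the files, each addressed to the users of the scale that request it. We rotate through them $m$ at a time.

Otherwise, all users of the scale use the cache fraction $p=\Msf^-/\Nsf$. The messages are the MAN sums $\sum_{k\in\Jc}F_{d_k,\Jc\setminus\{k\}}$, of size $\lambda(\Msf^-)P(\Jc)$, where $P$ is~\eqref{eq:dec} for these users and this fraction. Let each user independently join at most one group, choosing each with probability $p$. This is possible since $mp\le1$. Every group then has law $P$, so time sharing over the outcomes serves the sets $\Jc$ in the right proportions.

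In both cases the time is at most $\lambda(\Msf^-)\Tsf^\star/c\le12\Tsf^\star$.
\end{IEEEproof}

\subsection{A Matching Lower Bound for Relay Networks}

\begin{thm}
\label{thm:relay}
For every $\Lsf$ there are $\Nsf$, $\Ksf$ and cache sizes on $\Lsf$ scales such that every separation scheme takes time at least $(\Lsf/8)\,\Tdec$ on some two-hop relay network.
\end{thm}

\begin{IEEEproof}
For $j\in[\Lsf]$ let $s_j:=(8\Lsf)^{j-1}$ and $r_j:=2s_j-1$, and let $r_0:=0$. Let $\Nsf$ be a multiple of $4s_\Lsf$. For each set $\Sc\subseteq[r_\Lsf]$ of size $r_j$ there is a group of $s_j$ users of {\it level} $j$. These users have $\mu_k=1/(2s_j)$, so $\lambda(\Msf_k)=(1-\mu_k)/\mu_k=r_j$. The levels are thus the scales.

{\it The networks.} Network $\Nc_0$ has $r_\Lsf$ relays, and group $\Sc$ is linked to the relays in $\Sc$. Here $\Tdec\le1$, by generating messages relay by relay as in~\cite{zy}. Indeed, by~\eqref{eq:ratio}, for a user $k\in\Jc$ the subfile $F_{d_k,\Jc\setminus\{k\}}$ splits into one piece of size $P(\Jc)$ for each relay of $k$. For every $\Jc$, each relay forwards the sum of the pieces assigned to it.

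In network $\Nc_j$, $j\in[\Lsf]$, the users of levels at most $j$ share one relay, and every other user has a private relay. Here $\Tdec\le r_j$, because the zero-padded MAN sum for a set $\Jc$ of the sharing users has size at most $r_jP(\Jc)$.

Fix a separation scheme. If it takes more than $\Lsf r_j$ on some $\Nc_j$, we are done. Otherwise, for every demand, the messages addressed to at least one user of level at most $j$ have total size at most $\Lsf r_j$. Call them $W^{\le j}$. We show that the scheme then takes at least $\Lsf/8$ on $\Nc_0$.

{\it Message sizes.} Let the $a$-th user of every group request file $a+b$ modulo $\Nsf$, for a common shift $b$. Let $\Lambda_\Sc$ be the total size of the messages addressed to at least one user of a group $\Sc$ of level $j$. With the shifts $b,b+s_j,\ldots,b+\Nsf-s_j$, the group decodes all the files, while its caches have total size $\Nsf/2$. Hence the average of $\Lambda_\Sc$ over $b$ is at least $s_j/2$. Since $\Lsf r_{j-1}\le s_j/4$,
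\begin{equation}
\EE_b[\Lambda_\Sc]-\Lsf r_{j-1}\ge s_j/4\ge r_j/8 .
\label{eq:new}
\end{equation}

{\it Transport.} We follow the converse for priority encoding~\cite{pet}. Fix $b$, and consider a code of time $\Tsf$ on $\Nc_0$ for independent messages of the given sizes. Let $X_\Sc$ be the signals sent to the relays in $\Sc$, and let
\[
h_j:=\frac1{r_j\Bsf}\,\EE_{|\Sc|=r_j}H(X_\Sc|W^{\le j-1}),\qquad h_{\Lsf+1}:=0 .
\]
Group $\Sc$ decodes its messages from $X_\Sc$, so
\begin{multline*}
H(X_\Sc|W^{\le j-1})\ge(\Lambda_\Sc-\Lsf r_{j-1})\Bsf\\
+H(X_\Sc|W^{\le j})-o(\Bsf).
\end{multline*}
Han's inequality~\cite[Sec.~17.6]{ct} says that $\frac1r\EE_{|\Sc|=r}H(X_\Sc|W^{\le j})$ does not increase with $r$. Therefore
\[
h_j\ge\frac{\EE_\Sc[\Lambda_\Sc]-\Lsf r_{j-1}}{r_j}+h_{j+1}-o(1).
\]
Sum over $j$ and use $h_1\le\Tsf$. Averaging over $b$ and applying~\eqref{eq:new} shows that some shift needs $\Tsf\ge\Lsf/8$.
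\end{IEEEproof}

\subsection{Channels with Unknown Coefficients}

The precancellation in~\eqref{eq:msg} requires the server to know the interference. Without that knowledge the factor $\Lsf$ returns, even if only the placement is oblivious.

\begin{thm}
\label{thm:noisy}
For every $\Lsf$ and $\epsilon>0$ there are $\Nsf$, $\Ksf$ and cache sizes on $\Lsf$ scales with the following property. For every uncoded placement there is a discrete memoryless broadcast channel on which any delivery for that placement, linear or not, takes time at least $(\Lsf-\epsilon)\Tsf^\star$.
\end{thm}

The proof uses a collision bound in the style of aligned image sets~\cite{dj}. Entropies in the lemma are in bits.

\begin{lem}
\label{lem:hash}
Let $X$ and $C$ be finite random variables, and let $V_1,\ldots,V_\ell$ be functions of $(X,C)$. Let $Y_i=f_i(X,G_i)$, where $G_1,\ldots,G_\ell$ and $(X,C)$ are independent. Suppose that $\Pr[f_i(x,G_i)=f_i(x',G_i)]\le2^{-\beta}$ whenever $x$ and $x'$ give different $V_i$ for the same value of $C$. Then there is a set $\tau\subseteq[\ell]$, determined by $(V,C)$, such that
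\begin{equation}
H(Y|C,G)\ge H(\tau,V_{\tau^c}|C)+\beta\,\EE|\tau|-2\ell .
\label{eq:hash}
\end{equation}
In particular, if each $V_i$ takes at most $2^\beta$ values, then
\begin{equation}
H(Y|C,G)\ge H(V|C)-2\ell .
\label{eq:dom}
\end{equation}
\end{lem}

\begin{IEEEproof}
Condition on a value of $C$, and let $p$ denote the marginal laws of $V$. Fix $x$, with $V=v$. Sort the other inputs by the set $\tau$ of positions in which their value of $V$ differs from $v$. This shows that the probability of the output $f(x,G)$ given $G$ has mean at most
\[
\sum_{\tau\subseteq[\ell]}p(v_{\tau^c})\,2^{-\beta|\tau|}.
\]
Let $\tau(v)$ index the largest term. By Jensen's inequality,
\[
H(Y|G)\ge\EE[-\log p(V_{\tau^c})]+\beta\,\EE|\tau|-\ell .
\]
The numbers $2^{-\ell}p(v_{\tau^c})$ form a probability distribution on the pairs $(\tau,v_{\tau^c})$. Hence $H(\tau,V_{\tau^c})\le\ell+\EE[-\log p(V_{\tau^c})]$, which gives~\eqref{eq:hash}. For~\eqref{eq:dom}, note that $H(V|\tau,V_{\tau^c})\le\beta\,\EE|\tau|$.
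\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noisy}]
Fix $\delta\in(0,1)$ and choose integers $m_1,\ldots,m_\Lsf$ successively so that
\begin{equation}
3m_j^{-1/2}\Big(1+2\sum_{i<j}m_i\Big)\le\delta/\Lsf .
\label{eq:grow}
\end{equation}
Level $j$ has $\kappa m_j$ users with $\mu_k=1/m_j$, where $\kappa$ is large. Let $\Nsf=\Ksf$. The levels are the scales.

{\it Types.} Fix an uncoded placement. Call a subfile {\it popular} if, for some $j$, more than a fraction $m_j^{-1/2}$ of level $j$ stores it. By Markov's inequality, the popular subfiles make up a fraction at most $\sum_jm_j^{-1/2}\le\delta$ of the library.

Split each level $j$ at random into $m_j$ {\it types} of $\kappa$ users. Call an unpopular subfile {\it bad} if more than $2\kappa m_j^{-1/2}$ users of one type of some level $j$ store it. By Hoeffding's inequality for sampling without replacement, the bad subfiles have expected total size at most $\Nsf\sum_jm_je^{-2\kappa/m_j}$. We take $\kappa\ge m_\Lsf$ so large that this is at most $\delta$, and fix a split that meets this bound.

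{\it The channel.} An input is a matrix $X$ over an extension field of size $q$, where $2/\log_2q\le\delta$. It has one row per user, and its columns are indexed by $\sigma\in[m_1]\times\cdots\times[m_\Lsf]$. For a prefix $\pi$, let $X[\pi]$ be the submatrix of the columns that begin with $\pi$, and let $X_k[\pi]$ be its row $k$. For every prefix $\pi$ of length $j-1$, a user $k$ of level $j$ and type $s$ receives
\begin{equation}
X_k[\pi]+G_{\pi s}\big(X[\pi s]\big).
\label{eq:chan}
\end{equation}
The $G_{\pi s}$ are independent uniformly random linear maps, drawn afresh in each use. They are revealed to the users but not to the server.

Measure information in rows of $X$. A user that stores the columns with $\sigma_j=s$ of every file can cancel the second term of~\eqref{eq:chan}. So, with a placement adapted to the channel, files of $\Bsf$ rows are delivered in $\Bsf$ uses.

{\it Averaging over a type.} Consider a delivery in $n$ uses for the given placement, with $\mathbf d$ a cyclic shift of $(1,\ldots,\Ksf)$. From now on, all entropies are conditioned on the popular subfiles and on all the maps $G$. Let $U_k:=(F_{d_k},Z_k)$. For any random variable $E$ and any type of level $j$,
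\begin{equation}
\frac1\kappa\sum_{k\text{ in the type}}I(U_k;E)\le3m_j^{-1/2}H(E)+\delta\Bsf .
\label{eq:avg}
\end{equation}
To see this, list the subfiles that are neither popular nor bad as $A_1,A_2,\ldots$. They are independent, so
\[
I(U_k;E)\le\delta\Bsf+\sum_{a:\,A_a\text{ is in }U_k}I(A_a;E|A_1,\ldots,A_{a-1}).
\]
Each $A_a$ is in $U_k$ for at most $2\kappa m_j^{-1/2}+1\le3\kappa m_j^{-1/2}$ users of the type. Summing over $k$ gives~\eqref{eq:avg}.

{\it Revealing parts of the input.} We define functions $D_1,\ldots,D_\Lsf$ of the input and the popular subfiles in turn. Write $D_{<j}:=(D_1,\ldots,D_{j-1})$. The output of a level-$j$ user has one position $(t,\pi)$ for each time $t$ and each prefix $\pi$ of length $j-1$. A position holds $w_j:=1/(m_1\cdots m_{j-1})$ rows.

Let $E_{j,s}$ collect the second terms of~\eqref{eq:chan} for level $j$ and type $s$, and let
\[
\eta_{j,s}:=H(E_{j,s}|D_{<j})\le n .
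\]
Apply~\eqref{eq:hash} with $Y=E_{j,s}$, with $D_{<j}$ in the conditioning, and with $V_{(t,\pi)}$ equal to $X[\pi s]$ at time $t$. The error term is at most $\delta n$ rows, by the choice of $q$. We obtain a set $\tau_{j,s}$ and a variable $D_{j,s}:=(\tau_{j,s},V_{\tau_{j,s}^c})$ with
\[
H(D_{j,s}|D_{<j})+w_j\,\EE|\tau_{j,s}|\le\eta_{j,s}+\delta n .
\]
Let $D_j:=(D_{j,s})_s$, $a_j:=(w_j/m_j)\sum_s\EE|\tau_{j,s}|$ and $a_0:=n$. Then
\begin{equation}
H(D_j|D_{<j})\le2m_jn,\qquad a_j\le\EE_s[\eta_{j,s}]+\delta n .
\label{eq:aj}
\end{equation}

{\it One level.} Let user $k$ have level $j$ and type $s$. Its output in position $(t,\pi)$ is determined by $X[\pi]$ at time $t$. For $j\ge2$, $D_{j-1}$ reveals these submatrices except in positions of expected total size $a_{j-1}$. So, for every $j$,
\[
H(Y_k|D_{<j})\le a_{j-1}.
\]
Next apply~\eqref{eq:dom} to $Y=Y_k$. For $V$ take $E_{j,s}$ recomputed with an independent copy of the maps $G$, and put that copy in the conditioning. This gives
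\[
H(Y_k|D_{<j},U_k)\ge H(E_{j,s}|D_{<j},U_k)-\delta n .
\]
Combining the two bounds,
\begin{align*}
I(U_k;Y_k)&\le I(U_k;D_{<j})+I(U_k;Y_k|D_{<j})\\
&\le I(U_k;D_{<j},E_{j,s})+a_{j-1}-\eta_{j,s}+\delta n .
\end{align*}
By~\eqref{eq:aj}, $H(D_{<j},E_{j,s})\le(1+2\sum_{i<j}m_i)n$. By~\eqref{eq:grow} and~\eqref{eq:avg}, the first term in the last line therefore averages to at most $\delta n+\delta\Bsf$ over the type. Fano's inequality gives $H(F_{d_k}|Z_k)\le I(U_k;Y_k)+o(\Bsf)$. Averaging over level $j$ and using~\eqref{eq:aj},
\[
\EE_kH(F_{d_k}|Z_k)\le a_{j-1}-a_j+3\delta n+\delta\Bsf+o(\Bsf).
\]

{\it All levels.} Sum over $j$, so that the $a_j$ telescope, and then average over the cyclic shifts $\mathbf d$. For each user, the average of $H(F_{d_k}|Z_k)$ over the shifts is at least $(1-\mu_k-\delta)\Bsf\ge(1-2\delta)\Bsf$. Hence
\[
\Lsf(1-3\delta)\Bsf\le(1+3\Lsf\delta)\,n+o(\Bsf).
\]
The adapted placement needs only $\Bsf$ uses, so a small enough $\delta$ proves the theorem.
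\end{IEEEproof}

\section{Conclusions}

With unequal caches, the two halves of the separation approach behave differently. Among linear schemes, the decentralized placement costs at most a constant factor on every network that admits such schemes. Generating the messages without knowing the network costs $\Theta(\Lsf)$ in the worst case, already with two hops. Over all memoryless networks, the worst-case cost of the best oblivious uncoded placement is also $\Theta(\Lsf)$, by Theorems~\ref{thm:up} and~\ref{thm:noisy}.

Theorem~\ref{thm:main} compares only with linear schemes, and we do not know whether a constant factor holds against nonlinear schemes on wired networks. Theorem~\ref{thm:noisy} does not cover coded oblivious placements. The constants were not optimized.

\begin{thebibliography}{99}
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
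\bibitem{mandec} M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, 2015.
\bibitem{ji} M.~Ji \emph{et al.}, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015.
\bibitem{nma} N.~Naderializadeh, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' arXiv:1701.05881.
\bibitem{wan} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Caching in combination networks: A novel delivery by leveraging the network topology,'' arXiv:1802.10479.
\bibitem{wangen} K.~Wan, M.~Ji, P.~Piantanida, and D.~Tuninetti, ``Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology,'' arXiv:1710.06752.
\bibitem{zy} A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.
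\bibitem{hnd} J.~Hachem, U.~Niesen, and S.~Diggavi, ``Degrees of freedom of cache-aided wireless interference networks,'' arXiv:1606.03175.
\bibitem{joudeh} H.~Joudeh, E.~Lampiris, P.~Elia, and G.~Caire, ``Fundamental limits of wireless caching under mixed cacheable and uncacheable traffic,'' arXiv:2002.07691.
\bibitem{wang} S.~Wang, W.~Li, X.~Tian, and H.~Liu, ``Coded caching with heterogenous cache sizes,'' arXiv:1504.01123.
\bibitem{bwt} S.~Saeedi Bidokhti, M.~Wigger, and R.~Timo, ``Noisy broadcast networks with receiver caching,'' arXiv:1605.02317.
\bibitem{bwy} S.~Saeedi Bidokhti, M.~Wigger, and A.~Yener, ``Benefits of cache assignment on degraded broadcast channels,'' arXiv:1702.08044.
\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{khisti} A.~Khisti, U.~Erez, A.~Lapidoth, and G.~W. Wornell, ``Carbon copying onto dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~5, 2007.
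\bibitem{pet} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{dj} A.~Gholami Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.
\end{thebibliography}

\end{document}
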